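# Common Noise Synchronizes Linearly Stable Networks of Weakly Coupled Oscillators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical limit-cycle oscillators that share a weak common noise of intensity $\sigma$ and interact through noisy diffusive coupling of strength $\epsilon\ge\sigma^2$, on any graph with bounded weighted degrees. We assume that the oscillators stay in a compact part of the basin of the cycle, and that their phase response to the common noise has no period shorter than the cycle. We prove that stability of one linear equation, built from three averages of the phase response curve, implies synchronization of the unreduced network from every initial state in that region. For a given stability margin, the admissible coupling strength is independent of $N$ and of the graph, and the synchronization time scale is at most $\epsilon^{-1}(MN)^{\alpha\epsilon/\sigma^2}$, with constants $M$ and $\alpha$. The condition is also necessary for moment exponential synchronization that is uniform in the weak coupling limit. The exponent has the optimal order: we construct linearly stable networks in which coupling noise sustains disorder for a time $\epsilon^{-1}N^{b\epsilon/\sigma^2}$ when $\sigma^2/\epsilon$ is small and $N$ is large, and for a time exponential in $N$ when $\sigma=0$.

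**Key words.** Noisy networks, global stochastic synchronization, phase response curve, synchronization time, expander graphs.

## 1 Introduction

Rhythmic units can be brought into step by their mutual interactions or by a shared fluctuating environment. When both influences are weak, they are described by the phase response curve (PRC) of the units [1]. A basic problem is to decide from the PRC and the interaction graph whether a network synchronizes from an arbitrary state, and how long this takes.

For coupling alone, linear stability of synchrony does not settle this problem. Rings support stable twisted states [2], and global theorems require assumptions such as expansion of the graph [3]. For common noise alone, phase reduction predicts a negative Lyapunov exponent [4], and clustering when the PRC has a shorter period [5]. The theory of random dynamical systems shows that local stability, combined with suitable controllability, yields global synchronization [6–8]. These results are qualitative, and do not describe the dependence on the number of interacting units.

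The two mechanisms have been studied together for all-to-all coupling, using reduced phase models [9, 10]. In particular, Pimenova et al. [9] used the Ott–Antonsen reduction to find the threshold for sinusoidal coupling, and obtained logarithmic and power laws for the passage time of the order parameter. Conditions of Lyapunov or contraction type for general systems are given in [11, 12]. Our starting point is the work of Aminzare and Srivastava [13, 14], who considered general graphs with both common noise and coupling noise, and sought synchronization conditions in terms of PRCs. The conditions in [13] are sufficient ones for the reduced phase equations. Their noise-induced part requires a strictly monotone noise coefficient, so it applies on an interval of phases and cannot hold on the whole circle.

We treat the model of [13] without reducing it, and obtain three results. We assume that the coupling is weak and diffusive, that weighted degrees are bounded, that the oscillators are confined to a compact part of the basin, and that the response to the common noise has full period.

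First, the network comes within distance $\eta$ of synchrony in mean time at most $\epsilon^{-1}(MN/\eta^2)^{\alpha\epsilon/\sigma^2}$ (Theorem 2). No stability or connectivity is needed for this.

Second, linear stability implies global synchronization on a polynomial time scale, with constants that depend on the network only through its stability margin (Theorem 3). The criterion is
$$\Lambda=\Lambda_{\rm net}-\tfrac12\sigma^2\kappa<0,$$
where $\Lambda_{\rm net}$ is the Lyapunov exponent of a linear consensus equation and $\kappa$ is the mean square slope of the response to the common noise. It is also necessary for moment exponential synchronization uniformly as $\epsilon\to0$ (Theorem 4). Without confinement, for example with additive noise, the estimate holds from initial states near the cycle, up to an error $MN(1+t)e^{-b/\epsilon}$ (Corollary 2).

Third, the order $\epsilon/\sigma^2$ of the exponent cannot be improved, and without common noise the time can be exponential in $N$ (Theorem 5). This contrast is an analogue, for oscillators, of the one between environmental and demographic noise in extinction problems [15], also known as a temporal Griffiths phase [16].

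The main idea is to drive the oscillators with two feedback controls that alternate at random, and to convert the resulting contraction into a submartingale for the uncontrolled network. The conversion is a form of the logarithmic transformation of stochastic control [17]. Averaging is done with perturbed test functions [18], using estimates that do not depend on the dimension.

Section 2 proves a hitting time estimate for general noisy networks. Section 3 collects facts on phase and amplitude, and Section 4 applies the estimate to oscillators. Section 5 justifies phase reduction near synchrony, uniformly in $N$. Section 6 proves the synchronization criterion, Section 7 proves the lower bound, and Section 8 concludes.

## 2 Approach to synchrony in general noisy networks

For $i=1,\dots,N$, with $N\ge2$, let $x_i\in\mathbb R^m$ solve the Itô equation
$$dx_i=F(x_i)\,dt+\sigma K(x_i)\,dW+\sum_{j=1}^Nc_{ij}\big(\epsilon H(x_j,x_i)\,dt+\delta C(x_j,x_i)\,dW_{ij}\big).\tag{1}$$
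Here $K$ and $C$ are $m\times m$ matrices, and $W$, $W_{ij}$ are independent standard Wiener processes in $\mathbb R^m$. We write $|\cdot|$ for Euclidean and Frobenius norms, and assume the following.

**(A1) Diffusive coupling.** $F,K,H,C$ are $C^\infty$, $H(x,x)=0$ and $C(x,x)=0$.

**(A2) Bounded degrees.** The weights are real, $\sum_j|c_{ij}|\le1$ for each $i$, and $\sum_i|c_{ij}|\le1$ for each $j$. The graph may be directed, signed or disconnected.

**(A3) Confinement.** There is a compact set $\Omega$ such that solutions starting in $\Omega^N$ stay there almost surely (a.s.).

On the invariant set $\{x_1=\dots=x_N\}$, each unit follows the *isolated system* $dy=F(y)dt+\sigma K(y)dW$. Hence this system also preserves $\Omega$.

We call $(F,K,H,C,\Omega)$ the *model*. The letters $M$ and $b$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the model.

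**Definition 1** (***Disagreement***). For $a=(a_1,\dots,a_N)$ with mean $\bar a$, let $(Pa)_i=a_i-\bar a$. The disagreement of a solution is $\rho(t)=|Px(t)|$, and $\tau_\eta=\inf\{t\ge0:\rho(t)\le\eta\}$.

Note that $\rho$ is not divided by $\sqrt N$, so $\max_{i,j}|x_i-x_j|\le\sqrt2\rho$. We will often use
$$|Pa|^2=\frac1{2N}\sum_{i,j}|a_i-a_j|^2,\qquad \sum_i\Big(\sum_j|c_{ij}|(d_i+d_j)\Big)^2\le\sum_{i,j}|c_{ij}|(d_i+d_j)^2\le4\sum_id_i^2.\tag{2}$$

Let $\mathcal L^{(2)}=\mathcal L_0+\sigma^2\mathcal L_1$ be the generator of two copies $(x,y)$ of the isolated system driven by the same $W$, where $\mathcal L_0=F(x)\cdot\nabla_x+F(y)\cdot\nabla_y$. Put
$$\mathcal KV=K(x)^\top\nabla_xV+K(y)^\top\nabla_yV.$$
Fix $\ell$ with $|H(x,y)|,|C(x,y)|\le\ell|x-y|$ on $\Omega^2$, and let $d_\Omega$ be the diameter of $\Omega$.

**Theorem 1** (***Hitting time from a two-point condition***). *Assume (A1)–(A3) and $\sigma>0$. Suppose there are $C^2$ functions $V_\pm$ near $\Omega^2$, controls $u_\pm:\Omega\to\mathbb R^m$ with $|u_\pm|\le\bar u$, and constants $a\ge1$, $\lambda\ge0$, $\mu>0$ such that, on $\Omega^2$:*

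1. *$a^{-1}|x-y|^2\le V_\pm\le a|x-y|^2$, $\ |\nabla_xV_\pm|\le a|x-y|$, and $\nabla_x^2V_\pm\le aI$;*
2. *$\mathcal L^{(2)}V_\pm+u_\pm(y)\cdot\mathcal KV_\pm+\lambda(V_\mp-V_\pm)\le-\mu V_\pm$;*
3. *$\mu\ge4a^2(\epsilon\ell+\delta^2\ell^2)$.*

*Then, for every initial state in $\Omega^N$ and every $\eta>0$,*
$$\mathbb E\tau_\eta\le\frac4\mu\Big(\frac{a^2d_\Omega^2N}{\eta^2}\Big)^q,\qquad q=1+\frac{2\bar u^2}{\mu\sigma^2}.$$

*Proof.* **Step 1. An enlarged process.** Let $y$ solve the isolated system with the same $W$, starting in $\Omega$. Let $\iota(t)\in\{+,-\}$ be an independent Markov chain that flips at rate $\lambda$. Neither affects (1). Let $\mathcal L$ generate $(x,y,\iota)$, and set
$$S=\sum_iV_\iota(x_i,y),\qquad G=\sum_i\mathcal KV_\iota(x_i,y),\qquad d_i=|x_i-y|.$$
By conditions 1 and 3, the coupling contributes to $\mathcal LS$ at most
$$\epsilon a\ell\sum_{i,j}|c_{ij}|d_i(d_i+d_j)+\frac{\delta^2a\ell^2}2\sum_{i,j}c_{ij}^2(d_i+d_j)^2\le2a(\epsilon\ell+\delta^2\ell^2)\sum_id_i^2\le\frac\mu2S.$$
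Condition 2 therefore gives $\mathcal LS+u_\iota(y)\cdot G\le-\mu S/2$.

**Step 2. A negative power.** The continuous part of $S$ has quadratic variation rate at least $\sigma^2|G|^2$. Using convexity of $s\mapsto s^{-q}$ for the jumps, we obtain, wherever $S>0$,
$$\mathcal LS^{-q}\ge qS^{-q}\Big(\frac\mu2+u_\iota\cdot\frac GS+\frac{(q+1)\sigma^2}2\Big|\frac GS\Big|^2\Big)\ge qS^{-q}\Big(\frac\mu2-\frac{\bar u^2}{2(q+1)\sigma^2}\Big)\ge\frac\mu4S^{-q}.$$

**Step 3. Stopping.** We may assume $\rho(0)>\eta$. Since $\rho^2\le\sum_id_i^2$, we have $\eta^2/a\le S\le ad_\Omega^2N$ on $[0,\tau_\eta]$. Dynkin's formula gives
$$(a/\eta^2)^q\ge\frac\mu4\,(ad_\Omega^2N)^{-q}\,\mathbb E(t\wedge\tau_\eta).$$
Let $t\to\infty$. ∎

## 3 Phase and amplitude: Preliminaries

From now on the units are oscillators.

**(A4) Limit cycle.** The flow $\varphi_t$ of $F$ has a hyperbolic stable limit cycle $\gamma(\omega t)$, where $\gamma$ has least period $2\pi$. The set $\Omega$ contains the cycle and lies in its basin $\mathcal B$.

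The asymptotic phase $\Phi:\mathcal B\to\mathbb R/2\pi\mathbb Z$ is smooth, with $\Phi(\gamma(\theta))=\theta$ and $\nabla\Phi\cdot F=\omega$ [19]. The first- and second-order PRCs are $\boldsymbol Z=\nabla\Phi\circ\gamma$ and $\boldsymbol H=\nabla^2\Phi\circ\gamma$. We write $\langle\cdot\rangle$ for the average over one period.

**(A5) Full period.** The response $z(\theta)=K(\gamma(\theta))^\top\boldsymbol Z(\theta)$ has no period in $(0,2\pi)$.

We work in the weak regime
$$\sigma^2\le\epsilon,\qquad\delta^2\le\epsilon,\qquad0<\epsilon\le1.\tag{3}$$
Constant factors can be absorbed in $K$ and $C$, so (3) includes the scaling of [13]. It also allows arbitrarily weak common noise.

Define the amplitude by $r(x)=x-\gamma(\Phi(x))$, so that $\varphi_t=\gamma(\omega t+\Phi)+r\circ\varphi_t$. The following standard fact is proved in the Appendix.

**Lemma 1** (***Decay of the amplitude***). *On every compact subset of $\mathcal B$, each $C^k$ norm of $r\circ\varphi_t$ decays exponentially as $t\to\infty$.*

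For a pair $(x,y)$, write $\theta=\Phi(y)$ and $\phi=\Phi(x)-\Phi(y)$. When the size of a phase difference is measured, we use its representative in $[-\pi,\pi]$.

Let $\mathcal Q$ be the class of smooth functions on $\mathcal B^2$ that vanish, together with their gradients, on the diagonal. On $\Omega^2$, such a function is $O(|x-y|^2)$ and its gradient is $O(|x-y|)$. Smooth vector fields tangent to the diagonal preserve $\mathcal Q$. So does $\mathcal L_1$, which is a linear combination of such fields and their squares.

By Lemma 1, the function
$$R(x,y)=\int_0^\infty|r(\varphi_tx)-r(\varphi_ty)|^2\,dt$$
belongs to $\mathcal Q$, and $\mathcal L_0R=-|r(x)-r(y)|^2$. On $\Omega^2$,
$$|x-y|^2\le M\big(\phi^2+|r(x)-r(y)|^2\big),\qquad|x-y|^2\le M(\phi^2+R).\tag{4}$$
The first inequality follows from the definition of $r$. For the second, apply the first to $(\varphi_tx,\varphi_ty)$ and integrate over $0\le t\le1$, where $|\varphi_tx-\varphi_ty|\ge b|x-y|$.

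**Lemma 2** (***Two-point averaging***). *For $\Psi\in\mathcal Q$, let $\Psi_0(\theta,\phi)=\Psi(\gamma(\theta+\phi),\gamma(\theta))$ and $\bar\Psi(\phi)=\langle\Psi_0(\cdot,\phi)\rangle$. There is $\chi\in\mathcal Q$ with $\mathcal L_0\chi=\bar\Psi(\phi)-\Psi$.*

*Proof.* Take
$$\chi=\frac1\omega\int_0^\theta\big(\bar\Psi(\phi)-\Psi_0(\xi,\phi)\big)d\xi+\int_0^\infty\big(\Psi(\varphi_tx,\varphi_ty)-\Psi_0(\theta+\omega t,\phi)\big)dt.$$
The first term is periodic in $\theta$. The second converges locally uniformly with all derivatives, by Lemma 1. Both belong to $\mathcal Q$, and $\mathcal L_0$ maps them to $\bar\Psi-\Psi_0$ and $\Psi_0-\Psi$, respectively. ∎

## 4 Approach to synchrony of weakly coupled noisy oscillators

A vector field on the circle with an attracting zero must have another zero, near which the coupling may trap oscillators. We avoid this obstruction by switching between two fields that have the same attracting zero and different repelling zeros.

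**Theorem 2** (***Polynomial hitting time on every network***). *Assume (A1)–(A5), (3) and $\sigma>0$. There are $\epsilon_0>0$ and $\alpha,M\ge1$, depending only on the model, such that for $\epsilon\le\epsilon_0$, every initial state in $\Omega^N$ and $0<\eta\le\sqrt N$,*
$$\mathbb E\tau_\eta\le\frac1\epsilon\Big(\frac{MN}{\eta^2}\Big)^{\alpha\epsilon/\sigma^2}.$$

*Proof.* **Step 1. Two vector fields on the circle.** Let $g(\phi)=\langle z(\cdot+\phi)\cdot z\rangle$. This function is even. By (A5),
$$g(0)-g(\phi)=\tfrac12\langle|z(\cdot+\phi)-z|^2\rangle>0\quad(\phi\ne0),\qquad g''(0)=-\langle|z'|^2\rangle<0.$$
Hence, for small $\zeta\in(0,\pi/2)$, the function $g_+(\phi)=g(\phi-\zeta)-g(\zeta)$ is positive on $(0,2\zeta)$ and negative on $(2\zeta,2\pi)$, and $g_+'(0)>0$.

Choose a smooth positive periodic function $\varpi$ with $\langle\varpi g_+\rangle=0$, and define
$$f_+(\phi)=\int_0^\phi\varpi g_+,\qquad f_-(\phi)=f_+(-\phi),\qquad g_-(\phi)=-g_+(-\phi).$$
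The functions $f_\pm$ are periodic and comparable to $\phi^2$. The unique maximum of $f_+$ is at $2\zeta$, so $f_--f_+\le-b$ on a neighborhood of $2\zeta$. Outside this neighborhood, the nonnegative function $g_+f_+'=\varpi g_+^2$ is at least $b\phi^2$. Thus, for a small fixed $\lambda_0>0$,
$$-g_\pm f_\pm'+\lambda_0(f_\mp-f_\pm)\le-b\phi^2.\tag{5}$$
The inequality with the lower signs follows by reflection.

**Step 2. Lifting to the state space.** Let $\hat u_\pm(y)=\mp z(\Phi(y)\pm\zeta)$. The vector fields $X_\pm=\hat u_\pm(y)\cdot\mathcal K$ are tangent to the diagonal. When $x$ and $y$ both lie on the cycle,
$$X_\pm\phi=\mp z(\theta\pm\zeta)\cdot\big(z(\theta+\phi)-z(\theta)\big),$$
whose average over $\theta$ is $-g_\pm(\phi)$. At these points $R$ attains its minimum, so $\nabla R=0$.

Put $U_\pm=f_\pm(\phi)+R$. Lemma 2, applied to $X_\pm U_\pm$, gives $\chi_\pm\in\mathcal Q$ with
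$$\mathcal L_0\chi_\pm+X_\pm U_\pm=-g_\pm f_\pm'.$$

**Step 3. Applying Theorem 1.** For $B\ge1$, set
$$\nu=B\epsilon,\qquad V_\pm=U_\pm+\nu\chi_\pm,\qquad u_\pm=\nu\hat u_\pm,\qquad\lambda=\nu\lambda_0.$$
By (4), condition 1 holds for all small $\nu$, with $a$ independent of $\nu$. By (5), the left side of condition 2 is at most
$$-|r(x)-r(y)|^2-b\nu\phi^2+M(\nu^2+\sigma^2)|x-y|^2.$$
Since $\sigma^2\le\nu/B$, (4) gives condition 2 with $\mu=b\nu$ when $B$ is large and $\nu$ is small. Here $b$ is independent of $B$.

Fix $B$ so large that condition 3 also holds and $\mu\ge4\epsilon$. Then choose $\epsilon_0$ so that $B\epsilon_0$ is small enough. Since $\bar u=O(\nu)$, we have $q=1+O(\epsilon/\sigma^2)\le\alpha\epsilon/\sigma^2$. ∎

**Remark 1.** Taking $\eta^2$ proportional to $N$ shows that the mean square disagreement $\rho^2/N$ reaches any prescribed small level in a mean time bounded independently of $N$. This applies to twisted, clustered and incoherent initial states alike.

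**Remark 2.** Assumption (A5) cannot be dropped. If $F$ and $K$ are odd and the cycle is symmetric about the origin, then two uncoupled oscillators started at opposite points remain opposite.

## 5 Phase reduction near synchrony

### 5.1 The linear phase equation

Define
$$h(\theta)=\partial_\phi\big|_{\phi=0}\,\boldsymbol Z(\theta)^\top H(\gamma(\theta+\phi),\gamma(\theta)),\qquad\beta(\theta)=\partial_\phi\big|_{\phi=0}\,C(\gamma(\theta+\phi),\gamma(\theta))^\top\boldsymbol Z(\theta),$$
and the three averages
$$\kappa=\langle|z'|^2\rangle,\qquad\bar h=\langle h\rangle,\qquad\bar\beta=\langle|\beta|^2\rangle^{1/2}.$$
With independent scalar Wiener processes $B$ and $B_{ij}$, consider
$$dw_i=\sigma\sqrt\kappa\,w_i\,dB+\sum_jc_{ij}(w_j-w_i)\big(\epsilon\bar h\,dt+\delta\bar\beta\,dB_{ij}\big).\tag{6}$$
The projection $Pw$ solves a closed linear equation on $\mathbf 1^\perp\subset\mathbb R^N$. Let $\mathcal M_t$ be its fundamental matrix, and let
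$$\Lambda=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|\mathcal M_t\|$$
be its top Lyapunov exponent.

The common noise multiplies the solution for $\sigma=0$ by the independent scalar $\exp(\sigma\sqrt\kappa B_t-\sigma^2\kappa t/2)$. Thus $\Lambda=\Lambda_{\rm net}-\sigma^2\kappa/2$, where $\Lambda_{\rm net}$ is the exponent for $\sigma=0$. For fixed ratios $\sigma^2/\epsilon$ and $\delta^2/\epsilon$, the law of $\mathcal M_{T/\epsilon}$ does not depend on $\epsilon$.

**Definition 2** (***Stability margin***). Let $0<p\le1$ and $A,c>0$. The network has margin $(p,A,c)$ if
$$\mathbb E|\mathcal M_tw|^p\le Ae^{-c\epsilon t}|w|^p\qquad\text{for all }t\ge0,\ w\in\mathbf 1^\perp.$$

A margin can often be read from the explicit number
$$\bar\Lambda=\max_{w\perp\mathbf 1,\,|w|=1}\Big\{\epsilon\bar h\sum_{i,j}c_{ij}w_i(w_j-w_i)+\frac{\delta^2\bar\beta^2}2\sum_{i,j}c_{ij}^2(w_j-w_i)^2\Big\}-\frac{\sigma^2\kappa}2.\tag{7}$$

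**Lemma 3** (***Existence of a margin***). *A network has some margin if and only if $\Lambda<0$. If $\bar\Lambda\le-c_0\epsilon<0$, then it has margin $(p,1,pc_0/2)$ with $p=\min(1,c_0/\kappa)$.*

*Proof.* If $\Lambda<0$, then $\mathbb E\log\|\mathcal M_{t_0}\|<0$ for some $t_0$. Since $\|\mathcal M_{t_0}\|$ is integrable, $\mathbb E\|\mathcal M_{t_0}\|^p<1$ for small $p$. Submultiplicativity and independence of increments give a margin. Conversely, sum the margin inequality over an orthonormal basis and use Jensen's inequality.

For the last claim, Itô's formula bounds the growth rate of the second moment for $\sigma=0$ by twice the maximum in (7). Jensen's inequality and the scalar factor then give
$$\mathbb E|\mathcal M_tw|^p\le\exp\big(pt(\bar\Lambda+p\sigma^2\kappa/2)\big)|w|^p.\qquad∎$$

### 5.2 An approximation that is uniform in the network

Suppose $\rho_0=\rho(0)>0$ is below a small constant of the model. Then the initial phases lie in an arc of length less than $\pi$. Lift them to one real interval of that length, continue the lifts $\theta_i(t)$ of $\Phi(x_i(t))$ continuously, and put $v=P\theta$. Maps on $\mathbb R^m$ are applied to $x=(x_1,\dots,x_N)$ componentwise. By (2), there is a constant $M_0$ of the model with
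$$|v(0)|\le M_0\rho_0,\qquad\rho\le M_0|v|+|Pr(x)|,\qquad|v|\le M_0\rho\ \text{ whenever }|v|\le1.\tag{8}$$

**Proposition 1** (***Phase reduction near synchrony***). *Assume (A1)–(A4) and (3). Fix $T>0$ and $k\ge2$, and let $\|\cdot\|_k$ denote the $L^k(\mathbb P)$ norm. For $t\le T/\epsilon$,*
$$\begin{gathered}\|\rho(t)\|_k+\|v(t)\|_k\le M\rho_0,\\ \|Pr(x(t))\|_k\le M(e^{-bt}+\sqrt\epsilon)\rho_0,\qquad\|r(x_i(t))\|_k\le M(e^{-bt}+\sqrt\epsilon),\end{gathered}\tag{9}$$
*where $M$ depends only on the model, $T$ and $k$. Moreover, for each $p\in(0,1]$,*
$$\mathbb E|v(T/\epsilon)|^p=\mathbb E|\mathcal M_{T/\epsilon}v(0)|^p+o(1)\,\rho_0^p\qquad\text{as }\epsilon+\rho_0\to0,\tag{10}$$
*uniformly in $N$, the weights, $\sigma$, $\delta$ and the initial state.*

*Proof.* **Step 1. Moment bounds.** Let $G$ be smooth on $\mathcal B$, and let $\|G\|$ bound its derivatives of orders one to three on a fixed compact neighborhood of $\Omega$ in $\mathcal B$. Itô's formula reads $dG(x_i)=(DG\,F)(x_i)\,dt+a_i\,dt+dn_i$, where
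$$\begin{aligned}a_i&=\frac{\sigma^2}2D^2G[K,K]+\epsilon\sum_jc_{ij}DG\,H+\frac{\delta^2}2\sum_jc_{ij}^2D^2G[C,C],\\ dn_i&=\sigma DG\,K\,dW+\delta\sum_jc_{ij}DG\,C\,dW_{ij}.\end{aligned}\tag{11}$$
Here $G,K$ are evaluated at $x_i$, and $H,C$ at $(x_j,x_i)$. The second-order terms are summed over columns.

By (A1) and (2),
$$|a_i|\le M\epsilon\|G\|,\qquad|Pa|\le M\epsilon\|G\|\rho.$$
Likewise, the total quadratic variation rates of $n_i$ and $Pn$ are at most $M\epsilon\|G\|^2$ and $M\epsilon\|G\|^2\rho^2$, respectively.

Apply this to $s\mapsto\varphi_{t-s}(x_i(s))$. The time derivative cancels the $F$ term, and $\|\varphi_{t-s}\|$ is bounded by Lemma 1. The Burkholder–Davis–Gundy inequality, whose constant does not depend on the dimension, gives
$$\|\rho(t)\|_k^2\le M\rho_0^2+M\epsilon\int_0^t\|\rho(s)\|_k^2\,ds.$$
Gronwall's inequality bounds $\rho$. The choice $G=\Phi$ then bounds $v$, since $P$ removes the drift $\omega$. The choice $G=r\circ\varphi_{t-s}$, whose $C^3$ norm is at most $Me^{-b(t-s)}$, gives the remaining bounds in (9).

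**Step 2. Linearization.** Let $\psi$ be the mean of the $\theta_i$, let $\bar r$ be the mean of the $r(x_i)$, and let $e=Px$. From $x_i=\gamma(\psi+v_i)+r(x_i)$ we get
$$\big|(e_i-\gamma'(\psi)v_i)_i\big|\le M|v|^2+|Pr(x)|,\qquad|\bar x-\gamma(\psi)|\le M|v|+|\bar r|.$$
Set
$$\Delta=|Pr(x)|+(\rho+|v|)(\rho+|v|+|\bar r|).$$

For $G=\Phi$, the coefficients in (11) are smooth functions $G_1(x_i)$, or smooth functions $G_2(x_j,x_i)$ vanishing on the diagonal. After multiplication by cutoffs equal to one near $\Omega$, they are globally defined and compactly supported. Taylor's formula gives
$$\begin{aligned}G_1(x_i)&=G_1(\bar x)+DG_1(\bar x)e_i+O(|e_i|^2),\\ G_2(x_j,x_i)&=\partial_1G_2(\bar x,\bar x)(e_j-e_i)+O(|e_i|^2+|e_j|^2).\end{aligned}$$
The projection $P$ removes $G_1(\bar x)$, and the $\delta^2$ term has no linear part. Replace $\bar x$ by $\gamma(\psi)$ and $e_i$ by $\gamma'(\psi)v_i$, and use (2) and $\sum_i|e_i|^4\le\rho^4$. We find that $dv$ is the projection of the vector with components
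$$\sigma^2\mathsf q'(\psi)v_i\,dt+\sigma v_i\,z'(\psi)\cdot dW+\sum_jc_{ij}(v_j-v_i)\big(\epsilon h(\psi)\,dt+\delta\beta(\psi)\cdot dW_{ij}\big),\tag{12}$$
up to a drift of norm $O(\epsilon\Delta)$ and a diffusion matrix of Frobenius norm $O(\sqrt\epsilon\Delta)$. Here $\mathsf q=\frac12\operatorname{tr}[K(\gamma)^\top\boldsymbol HK(\gamma)]$.

The mean phase $\psi$ has drift $\omega+O(\epsilon)$ and quadratic variation rate $O(\epsilon)$. By (9), $\tilde\Delta=\Delta/\rho_0$ satisfies, for every fixed $k$,
$$\|\tilde\Delta(t)\|_k\le M(e^{-bt}+\sqrt\epsilon+\rho_0).\tag{13}$$

**Step 3. Averaging.** Let $\epsilon\mathcal G_\psi$ be the generator of the projection of (12), with $\psi$ frozen. It has the form
$$\mathcal G_\psi U=DU[A_0w]+\tfrac12\sum_{l\ge1}D^2U[A_lw,A_lw],\qquad\sum_{l\ge0}|A_lw|^2\le M|w|^2,\tag{14}$$
and the $\psi$-derivatives of the matrices $A_l$ obey the same bound. Let $\bar{\mathcal G}$ be the average of $\mathcal G_\psi$ over $\psi$. Since $\langle\mathsf q'\rangle=0$, the operator $\epsilon\bar{\mathcal G}$ generates the projection of (6).

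Fix $\varsigma>0$. In the rest of this step, constants may also depend on $\varsigma$ and $p$. Put
$$\Psi(w)=(\varsigma^2+|w|^2)^{p/2},\qquad U(s,w)=\mathbb E\Psi(\mathcal M_{(T-s)/\epsilon}w).$$
Then $\partial_sU=-\bar{\mathcal G}U$. The derivatives of $\Psi$ of orders one to four are bounded as multilinear forms, independently of $N$. So are the $w$-derivatives of $U$, because Itô's formula gives $\mathbb E|\mathcal M_tw|^4\le M|w|^4$ for $t\le T/\epsilon$.

Define the $\psi$-periodic corrector
$$\chi(s,\psi,w)=\frac1\omega\int_0^\psi(\bar{\mathcal G}-\mathcal G_\xi)U(s,w)\,d\xi.$$
By (14) and the Cauchy–Schwarz inequality, $\chi$, $\partial_s\chi$ and the derivatives of $\chi$ of order at most two in $(\psi,w)$ are $O((1+|w|)^4)$.

Let $\tilde v=v/\rho_0$ and apply Itô's formula to $U(\epsilon t,\tilde v)+\epsilon\chi(\epsilon t,\psi,\tilde v)$. The leading drift is
$$\epsilon\big(\partial_sU+\mathcal G_\psi U+\omega\,\partial_\psi\chi\big)=0.$$
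The remaining drift is bounded in absolute value by $M\epsilon(\epsilon+\tilde\Delta)(1+|\tilde v|+\tilde\Delta)^6$. Integrating up to $T/\epsilon$, and using (9) and (13), we obtain
$$\big|\mathbb E\Psi(\tilde v(T/\epsilon))-U(0,\tilde v(0))\big|\le M(\sqrt\epsilon+\rho_0).$$
Since $0\le\Psi(w)-|w|^p\le\varsigma^p$ and $\varsigma$ is arbitrary, (10) follows. ∎

**Remark 3.** The second-order PRC shifts the mean frequency [13, 20]. It enters (12) only through $\mathsf q'$, whose average is zero, and so plays no role in the criterion below.

## 6 Global stochastic synchronization

We now combine the global estimate of Section 4 with the local approximation of Section 5.

**Theorem 3** (***Global synchronization in polynomial time***). *Assume (A1)–(A5), (3) and $\sigma>0$, and suppose the network has margin $(p,A,c)$. There are $\epsilon_0$ and $M$, depending only on the model and $(p,A,c)$, such that for $\epsilon\le\epsilon_0$ and every initial state in $\Omega^N$,*
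$$\mathbb E\min(\rho(t),1)^p\le M\min(\rho(0),1)^p\,e^{-t/t_N}\quad(t\ge0),\qquad t_N=\frac1\epsilon(MN)^{\alpha\epsilon/\sigma^2}.\tag{15}$$
*Here $\alpha$ is the constant of Theorem 2. Moreover,*
$$\limsup_{t\to\infty}\frac1t\log\rho(t)\le-\frac\epsilon M\qquad\text{a.s.}$$

*Proof.* **Step 1. Local contraction.** Choose $T$ with $M_0^{2p}Ae^{-cT}\le1/4$. By (8)–(10), there are $\eta\in(0,1]$ and $\epsilon_0$ such that
$$\rho(0)\le\eta\quad\Longrightarrow\quad\mathbb E\rho(T/\epsilon)^p\le\tfrac12\rho(0)^p.$$
Set $s_n=nT/\epsilon$ and $Y_n=\min(\rho(s_n)/\eta,1)^p$. Then $Y_n$ is a supermartingale, and the conditional mean of $Y_{n+1}$ is at most $Y_n/2$ on $\{Y_n<1\}$.

**Step 2. Global contraction.** By (9), there is $\eta'\in(0,\eta]$ such that $\rho(0)\le\eta'$ implies $\mathbb E(\rho(t)/\eta)^p\le1/2$ for all $t\le T/\epsilon$. Let $t_*$ be the bound of Theorem 2 for $\mathbb E\tau_{\eta'}$, and let $n_0=\lceil2\epsilon t_*/T\rceil$.

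The stopping time $n_*=\lceil\epsilon\tau_{\eta'}/T\rceil$ is at most $n_0$ with probability at least $1/2$. By the strong Markov property, the conditional mean of $Y_{n_*}$ given the past at $\tau_{\eta'}$ is at most $1/2$. Hence
$$\mathbb EY_{n_0}\le\mathbb EY_{n_*\wedge n_0}\le\tfrac34.$$
If $Y_0<1$, Step 1 gives $\mathbb EY_{n_0}\le Y_0/2$. Thus $\mathbb EY_{n_0}\le\frac34Y_0$ for every initial state, and the Markov property yields
$$\mathbb EY_n\le(3/4)^{\lfloor n/n_0\rfloor}Y_0.$$

For $s_n\le t\le s_{n+1}$, (9) gives $\mathbb E\min(\rho(t),1)^p\le M\,\mathbb EY_n$. This proves (15), since $\alpha\epsilon/\sigma^2\ge1$ allows constant factors in the time scale to be absorbed in $M$.

**Step 3. The almost sure rate.** By Step 2, $Y_n\to0$ a.s. Let $k_n$ count the indices $j<n$ with $Y_j<1$. Then $n-k_n$ is a.s. bounded, and $2^{k_n}Y_n$ is a nonnegative supermartingale. Therefore $\sup_n2^nY_n<\infty$ a.s.

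On $\Omega^N$, the drift and diffusion of $Px$ are $O(\rho)$. So the conditional mean of $\sup_{[s_n,s_{n+1}]}\rho^2$ is at most $\rho(s_n)^2$ times a constant that depends on $\epsilon$ but not on $n$. By the Borel–Cantelli lemma, $\sup_{[s_n,s_{n+1}]}\rho\le n\rho(s_n)$ for all large $n$. The limit superior is thus at most $-\epsilon\log2/(pT)$. ∎

**Theorem 4** (***A necessary and sufficient condition***). *Fix $N$, the weights, and the ratios $\sigma^2/\epsilon\in(0,1]$ and $\delta^2/\epsilon\in[0,1]$. Assume (A1)–(A5) for all small $\epsilon$, with the same $\Omega$. The following are equivalent.*

1. *$\Lambda<0$.*
2. *There are $p\in(0,1]$ and $A',c'>0$ such that, for all sufficiently small $\epsilon$ and all initial states in $\Omega^N$,*
$$\mathbb E\rho(t)^p\le A'e^{-c'\epsilon t}\rho(0)^p\qquad(t\ge0).$$

*Proof.* If $\Lambda<0$, Lemma 3 and time rescaling give a margin independent of $\epsilon$. Statement 2 follows from Theorem 3 and $\rho\le\sqrt Nd_\Omega$.

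Conversely, assume statement 2. Fix $T>0$ and a unit vector $w\perp\mathbf 1$, and start at $x_i(0)=\gamma(sw_i)$ with $s>0$ small. Then $v(0)=sw$ and $\rho_0\le M_0s$. By (8), $|v|^p\le M_0^p\rho^p+|v|^2$. Hence (9) and (10) give
$$\mathbb E|\mathcal M_{T/\epsilon}w|^p\le M_0^{2p}A'e^{-c'T}+o(1)\qquad\text{as }\epsilon+s\to0.$$
The left side depends on neither $\epsilon$ nor $s$. So the network has a margin, and $\Lambda<0$ by Lemma 3. ∎

**Corollary 1** (***All undirected graphs***). *Assume (A1)–(A5) and (3), and fix $s\in(0,1]$. If $c_{ij}=c_{ji}\ge0$, $\delta^2\bar\beta^2\le\epsilon\bar h$ and $\sigma^2\ge s\epsilon$, then the conclusions of Theorem 3 hold with $p$, $\epsilon_0$ and $M$ depending only on the model and $s$.*

*Proof.* The expression in braces in (7) is at most
$$\tfrac12(\delta^2\bar\beta^2-\epsilon\bar h)\sum_{i,j}c_{ij}(w_i-w_j)^2\le0.$$
Thus $\bar\Lambda\le-s\kappa\epsilon/2$, and Lemma 3 applies. ∎

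Additive noise does not satisfy (A3). The next result, proved in the Appendix, covers this case.

**Corollary 2** (***Oscillators without confinement***). *Keep the hypotheses of Theorem 3, except for (A3) and the conditions on $\Omega$. There is a neighborhood $\Omega_0$ of the cycle such that, for $\epsilon\le\epsilon_0$ and all initial states in $\Omega_0^N$,*
$$\mathbb E\min(\rho(t),1)^p\le Me^{-t/t_N}+MN(1+t)e^{-b/\epsilon}\qquad(t\ge0).$$
*The constants depend only on $F,K,H,C$ and the margin. We set $\rho=\infty$ after a possible explosion.*

**Example 1** (***Explicit thresholds***). Let the graph be undirected with nonnegative weights and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. If $\delta\bar\beta=0$, then
$$\Lambda=-\epsilon\min(\bar h\lambda_2,\bar h\lambda_N)-\sigma^2\kappa/2.$$
For repulsive coupling, $\bar h<0$, the condition of Theorem 4 is $\sigma^2\kappa>2\epsilon|\bar h|\lambda_N$. For two oscillators with $c_{12}=c_{21}=1$ and any $\bar\beta$,
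$$\Lambda=-2\epsilon\bar h-\delta^2\bar\beta^2-\sigma^2\kappa/2,$$
so both noises favor synchrony.

**Example 2** (***Planar oscillators***). Let $m=2$ and $K=I$, as for the Van der Pol oscillator with additive noise. Since $\boldsymbol Z\cdot\gamma'=1$, the curve $\boldsymbol Z$ winds once around the origin, as the tangent $\gamma'$ does. Hence (A5) holds automatically. For $H(x',x)=x'-x$ we have $\bar h=1$. With $\delta=0$ and a fixed ratio $\sigma^2/\epsilon>0$, Corollary 2 applies uniformly to all undirected graphs with nonnegative weights satisfying (A2).

## 7 A lower bound for the synchronization time

A stability margin controls the network only when the total disagreement is small. When many edges carry large phase differences, the coupling noise can create new such edges faster than the old ones relax.

**Theorem 5** (***Optimal order of the exponent***). *There are a planar model and constants $b,s_0>0$ with the following property. For arbitrarily large $N$ there are a 3-regular graph, with $c_{ij}=1/3$ on its edges, and an initial state such that, for $\delta^2=\epsilon\le1/2$ and $0\le\sigma^2\le\epsilon$:*

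1. *(A1)–(A5) hold and $\bar\Lambda\le-b\epsilon$;*
2. *for every $s\in(0,s_0]$ with $s\ge\sigma^2/\epsilon$, and every $t\ge0$,*
$$\mathbb P(\tau_1\le t)\le(1+\epsilon t/s)\,(bsN)^{-b/s}.$$

By Lemma 3, these networks share one margin, so Theorem 3 applies to them when $\sigma>0$ and $\epsilon$ is small. For fixed $s=\sigma^2/\epsilon\in(0,s_0]$, statement 2 shows that
$$\tau_1>\epsilon^{-1}N^{b\epsilon/(2\sigma^2)}$$
with probability tending to one. For $\sigma=0$, the choice $s=e/(bN)$ gives $\tau_1>\epsilon^{-1}e^{b^2N/6}$ with probability tending to one.

*Proof.* **Step 1. The network.** There are $i_0\in(0,1]$ and arbitrarily large simple 3-regular graphs in which every set $U$ of at most $N/2$ vertices has at least $i_0|U|$ boundary edges [21]. By Cheeger's inequality, their spectral gaps are bounded below. Put $\phi_0=i_0/18$.

Let $\xi$ be smooth, odd and nondecreasing, with $\xi'(0)>0$ and $\xi=1$ on $[\phi_0,\infty)$. For $|\phi|\le\pi$, define
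$$\mathcal C(\phi)=\xi(\phi)\big(\cos\tfrac\phi2,\sin\tfrac\phi2\big)^\top,\qquad\mathcal H(\phi)=\frac{\bar h}k\sin k\phi,\qquad\bar h=\xi'(0)^2.$$
The integer $k$ is chosen below. Both functions extend smoothly and periodically, and $|\mathcal C(\phi)|^2\ge b_0\phi^2$ for some $b_0>0$.

Let $J$ be the rotation by $\pi/2$, and write $\theta=\arg x$, $\theta'=\arg x'$. Take
$$\begin{gathered}F(x)=(1-|x|^2)x+\omega Jx,\qquad K(x)=Jx\,(\cos\theta,\sin\theta),\\ H(x',x)=\mathcal H(\theta'-\theta)Jx,\qquad C(x',x)=Jx\,\mathcal C(\theta'-\theta)^\top,\end{gathered}$$
with $K,H,C$ cut off near the origin.

The process $|x_i|^2$ has no martingale part. Its drift lies between $2|x_i|^2(1-|x_i|^2)$ and $2|x_i|^2(1+\epsilon-|x_i|^2)$. So $\Omega=\{1/2\le|x|^2\le2\}$ satisfies (A3). The phase map is $\arg$, and Itô's formula gives exactly
$$d\theta_i=\omega\,dt+\sigma(\cos\theta_i,\sin\theta_i)\,dW+\frac13\sum_{j\sim i}\big(\epsilon\mathcal H(\theta_j-\theta_i)\,dt+\sqrt\epsilon\,\mathcal C(\theta_j-\theta_i)\cdot dW_{ij}\big).$$
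Here $z=(\cos,\sin)^\top$ and $\bar\beta^2=\bar h$. The expression in braces in (7) equals $-\frac29\epsilon\bar h\sum_{\text{edges}}(w_i-w_j)^2$. This proves statement 1.

For an edge $e$, let $\phi_e\in[-\pi,\pi]$ be its phase difference, with an arbitrary orientation. In the slow time $\epsilon t$, the generator on functions of these differences is $\mathcal L=\mathcal L_C+\mathcal L_H+(\sigma^2/\epsilon)\mathcal L_K$. The three terms come from $C$, $H$ and $K$, and
$$\mathcal L_C=\frac1{18}\sum_ia_i\,\partial_{\theta_i}^2,\qquad a_i=\sum_{e\ni i}|\mathcal C(\phi_e)|^2\le3.$$

**Step 2. A measure of disorder.** Choose a smooth even periodic function $f$, increasing on $(0,\pi)$, with $f(\phi)=\phi^2/2$ for $|\phi|\le\phi_0$ and $f''\ge-\phi_0$ everywhere. Such a function exists because $f'$ can return from $2\phi_0$ to zero over an interval of length greater than two.

Fix an even $q\ge4$ with $2\bar h/(q-1)\le b_0/36$. Let $G$ be smooth and even, with
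$$G(u)=\frac{u^q}{q(q-1)}\ \ (|u|\le1),\qquad G''(u)>0\ \ (u\ne0),\qquad G'(u)=u\ \ (|u|\ge2).$$
For $0<\phi_1<\phi_0/4$, define $f_1(\phi)=\phi_1^2G(\phi/\phi_1)$ on $|\phi|\le\phi_0$, and extend it by $f_1'=f'$. Then $f-f_1$ and its first derivative are $O(\phi_1)$.

Call an edge *hot* if $|\phi_e|>\phi_0$ and *warm* if $|\phi_e|>\phi_0/2$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to one for $|\phi|\le\phi_0/2$ and zero for $|\phi|\ge\phi_0$. Let $\chi_e$ be the product of $\chi(\phi_{e'})$ over the four edges $e'$ adjacent to $e$. Define
$$S=\sum_eS_e,\qquad S_e=\chi_ef_1(\phi_e)+(1-\chi_e)f(\phi_e).$$
We also use
$$I=\phi_1^{2-q}\sum_{|\phi_e|\le\phi_1}\phi_e^q,\qquad n_1=\#\{e:|\phi_e|>\phi_1\}.$$

**Step 3. Disorder grows when it is dilute.** Suppose the number $n_{\rm hot}$ of hot edges is at most $N/4$. For $e=\{i,j\}$,
$$18\,\mathcal L_CS_e=(a_i+a_j)\big[\chi_ef_1''(\phi_e)+(1-\chi_e)f''(\phi_e)\big]+E_e.$$
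The error $E_e$ collects the terms with a derivative of $\chi_e$. It is $O(\phi_1)$, and it vanishes unless $e$ is adjacent to a warm edge. Also,
$$a_i+a_j=2|\mathcal C(\phi_e)|^2+\sum_{e'\sim e}|\mathcal C(\phi_{e'})|^2.\tag{16}$$
The bracket is nonnegative on edges that are not hot. The main terms therefore contribute as follows.

- A hot edge contributes at least $-6\phi_0=-i_0/3$.
- An edge that is not hot but is adjacent to a hot edge has bracket equal to one. It gains at least one from the sum in (16).
- Every edge that is not hot gains at least $b_0\phi_e^2\min(1,G''(\phi_e/\phi_1))$ from the first term in (16).

The set $U$ of endpoints of hot edges satisfies $\frac23n_{\rm hot}\le|U|\le N/2$. Each of its boundary edges is of the second kind. Hence the first two contributions sum to at least $i_0n_{\rm hot}/3$.

The third contribution is at least $b_0\phi_0^2/4$ on each warm edge that is not hot. So the total gain per warm edge is bounded below independently of $\phi_1$. Fix $\phi_1$ so small that half of this gain absorbs all the errors $E_e$.

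The third contribution equals $b_0\phi_1^{2-q}\phi_e^q$ for $|\phi_e|\le\phi_1$, and it is bounded below by a positive constant for $\phi_1<|\phi_e|\le\phi_0/2$. Consequently, for some $b_1>0$,
$$\mathcal L_CS\ge\frac{b_0}{18}I+b_1n_1.$$

Next, $|\mathcal H(\phi)|\le\bar h\min(|\phi|,1/k)$. If $e$ and its four neighbors all have differences of size at most $\phi_1$, then
$$|\mathcal L_HS_e|\le\frac{\bar h\,\phi_1^{2-q}}{3(q-1)}\,|\phi_e|^{q-1}\Big(2|\phi_e|+\sum_{e'\sim e}|\phi_{e'}|\Big).$$
By Young's inequality, these terms sum to at most $2\bar hI/(q-1)\le b_0I/36$. There are at most $5n_1$ other edges, and each contributes $O(1/k)$. Fix $k$ so large that their total is at most $b_1n_1/2$. We obtain
$$(\mathcal L_C+\mathcal L_H)S\ge b(I+n_1)\qquad\text{if }n_{\rm hot}\le N/4.\tag{17}$$
All parameters of the model are now fixed.

**Step 4. Fluctuations.** Let $m_e$ be the largest absolute difference on $e$ and its neighbors. Then $S_e\ge b\phi_e^q$, and the derivatives of $S_e$ of order $j\le2$ in these five differences are $O(m_e^{q-j})$. Thus $S$ is comparable to $\sum_e\phi_e^q$. In particular,
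$$S\le M(I+n_1),\qquad S\le M\rho^2,\qquad S\ge b\,n_{\rm hot}.$$
Choose $b_2>0$ so that $S\le b_2N$ implies $n_{\rm hot}\le N/4$.

The coefficient of the common noise in $d\phi_e$ is $O(\sigma|\phi_e|)$. Hence $|\mathcal L_KS|\le MS$. In slow time, the quadratic variation rate of $S$ is at most
$$MsS^2+M\sum_em_e^{2q-2}\le M(sS^2+S).$$
For $S\ge1/s$ and $\nu>0$, it follows that
$$\mathcal LS^{-\nu}\le\nu S^{-\nu}\Big(-\frac{(\mathcal L_C+\mathcal L_H)S}S+M(\nu+1)s\Big).$$

Take $\nu=b_3/s$, with $b_3$ and $s_0$ small. By (17), the right side is nonpositive when $1/s\le S\le b_2N$. When $S>b_2N$, the bound $|(\mathcal L_C+\mathcal L_H)S|\le MN$ shows that it is at most $M\nu(b_2N)^{-\nu}\le s^{-1}(b_2N)^{-\nu}$.

Start with phases $0$ and $\pi$ on the two sides of a cut containing at least half of the edges. Then $n_{\rm hot}>N/4$, so $S(0)>b_2N$. We may assume $b_2sN>1$, since otherwise statement 2 is trivial for $b\le b_2$. Let $\tau$ be the first time at which $S\le1/s$. Dynkin's formula gives
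$$s^\nu\,\mathbb P(\tau\le t)\le(1+\epsilon t/s)(b_2N)^{-\nu}.$$
Since $S\le M\rho^2$, we have $\tau\le\tau_1$ when $s_0\le1/M$. Statement 2 follows with any $b\le\min(b_2,b_3)$. ∎

## 8 Conclusions

For confined, weakly coupled oscillators whose noise response has full period, common noise turns linear stability into global synchronization. For a given margin, the time scale is polynomial in the network size. In the worst case its exponent is of order $\epsilon/\sigma^2$, and removing the common noise can make the time exponential.

Several questions remain open. (1) Theorem 4 concerns moment estimates that are uniform as $\epsilon\to0$. It does not show that almost sure synchronization fails at a fixed $\epsilon$ when $\Lambda>0$. (2) The lower bound uses sparse graphs and coupling noise. Dense graphs, or noiseless gradient coupling, may synchronize much faster. (3) An estimate for additive noise that holds for all time would require control of excursions away from the cycle.

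## Appendix

*Proof of Lemma 1.* Near a point of the cycle, choose coordinates $(\theta,\xi)$ with $\theta=\Phi$, in which the cycle is $\{\xi=0\}$. For a large multiple $t_0$ of the period,
$$\varphi_{t_0}(\theta,\xi)=(\theta,\Gamma(\theta,\xi)),\qquad\Gamma(\theta,0)=0,\qquad\|\partial_\xi\Gamma\|\le\tfrac12$$
on a small invariant product neighborhood. The iterates $\xi_n$ therefore decay exponentially.

A derivative $X_n$ of $\xi_n$ of order $k$ satisfies $X_{n+1}=\partial_\xi\Gamma\,X_n+E_n$. Each term of $E_n$ contains either a lower-order derivative of $\xi_n$, or a factor $\partial_\theta^j\Gamma(\theta,\xi_n)=O(|\xi_n|)$. By induction on $k$, $X_n$ decays exponentially.

For $0\le s\le t_0$, the maps $r\circ\varphi_s$ are uniformly smooth and vanish on $\{\xi=0\}$. This proves the claim on the neighborhood. Finitely many such neighborhoods cover the cycle, and a compact subset of $\mathcal B$ enters their union in finite time. ∎

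*Proof of Corollary 2.* Let $Q(x)=R(x,\gamma(\Phi(x)))$. On a compact neighborhood of the cycle in $\mathcal B$, (4) shows that $Q$ is comparable to $|r|^2$. There,
$$\nabla Q\cdot F=-|r|^2\le-bQ,\qquad|\nabla Q|^2\le MQ.$$
Within this neighborhood, take $\Omega=\{Q\le3q_0\}$ and $\Omega_0=\{Q\le q_0\}$, with $q_0$ small.

Multiply $K(x_i)$, $H(x_j,x_i)$ and $C(x_j,x_i)$ by a cutoff in $x_i$ that equals one on $\{Q\le2q_0\}$ and is supported in the interior of $\Omega$. Near $\partial\Omega$ each modified oscillator follows $F$, which points inward. The modified network thus satisfies (A3), and it has the same equation (6). Theorem 3 applies to it. The original and modified solutions agree until some $Q(x_i)$ reaches $2q_0$.

For the modified network, $Q(x_i)$ has drift at most $-bQ+M\epsilon$ and quadratic variation rate at most $M\epsilon Q$. For small $b'>0$, the drift of $e^{b'Q/\epsilon}$ is therefore at most
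$$e^{b'Q/\epsilon}\Big(M-\frac{bb'Q}{2\epsilon}\Big),$$
which is bounded above independently of $\epsilon$. By optional stopping and a union bound, the probability that some $Q(x_i)$ reaches $2q_0$ by time $t$ is at most
$$N\big(e^{b'q_0/\epsilon}+Mt\big)e^{-2b'q_0/\epsilon}.$$
Adding this probability to (15) proves the claim. ∎

## References

[1] Y. Kuramoto. *Chemical Oscillations, Waves, and Turbulence.* Springer, 1984.

[2] D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. *Chaos* 16, 015103, 2006.

[3] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788.

[4] J. Teramae and D. Tanaka. Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators. *Phys. Rev. Lett.* 93, 204103, 2004.

[5] H. Nakao, K. Arai, and Y. Kawamura. Noise-induced synchronization and clustering in ensembles of uncoupled limit-cycle oscillators. *Phys. Rev. Lett.* 98, 184101, 2007.

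[6] P. H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In *Spatial Stochastic Processes*, Birkhäuser, 1991.

[7] F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields* 168, 2017.

[8] J. Newman. Necessary and sufficient conditions for stable synchronisation in random dynamical systems. arXiv:1408.5599.

[9] A. V. Pimenova, D. S. Goldobin, M. Rosenblum, and A. Pikovsky. Interplay of coupling and common noise at the transition to synchrony in oscillator populations. arXiv:1607.06383.

[10] D. S. Goldobin and A. V. Dolmatova. Interplay of the mechanisms of synchronization by common noise and global coupling for a general class of limit-cycle oscillators. arXiv:1809.09381.

[11] G. Russo and R. Shorten. On noise-induced synchronization and consensus. arXiv:1602.06467.

[12] S. Koo, J. G. Lee, and H. Shim. Continuous-time stochastic contraction induced by common white noise. arXiv:2611.20256.

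[13] Z. Aminzare and V. Srivastava. Phase reduction and synchronization of coupled noisy oscillators. arXiv:2103.04492.

[14] Z. Aminzare and V. Srivastava. Stochastic synchronization in nonlinear network systems driven by intrinsic and coupling noise. *Biol. Cybern.* 116, 147–162, 2022.

[15] R. Lande. Risks of population extinction from demographic and environmental stochasticity and random catastrophes. *Am. Nat.* 142, 911–927, 1993.

[16] F. Vazquez, J. A. Bonachela, C. López, and M. A. Muñoz. Temporal Griffiths phases. *Phys. Rev. Lett.* 106, 235702, 2011.

[17] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 329–346, 1978.

[18] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[19] J. Guckenheimer. Isochrons and phaseless sets. *J. Math. Biol.* 1, 259–273, 1975.

[20] G. Giacomin, C. Poquet, and A. Shapira. Small noise and long time phase diffusion in stochastic limit cycle oscillators. arXiv:1512.04436.

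[21] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 241–244, 1988.
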